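# Sharp Limits of Low-Rank Degree-Two Change-Point Detection under a Matrix Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Chen (2026) recover changes in a $d$-dimensional density when its degree-two jumps have rank $r$, size $\kappa$ and spacing $\Delta$ with $\Delta\kappa^2\gtrsim rLd\log(nd)$. Their bound $L$ on the density is used only through a matrix variance inequality. We determine what is achievable on the class of all densities satisfying that inequality. For $\kappa\lesssim L$, recovery with probability $1-\delta$ is possible if and only if, up to universal constants,
$$\Delta\kappa^2\gtrsim Ld\Big\{r\log\Big(1+\frac{\sqrt{td/L}}{r}\Big)+t\Big\},\qquad t=\log\frac n{\Delta\delta}.$$
For fixed $L$, both the factor $r$ and the matrix Bernstein logarithm are therefore necessary when $r\le d^{1/2-\epsilon}$, and the cost stops growing near rank $\sqrt d$. For $r=d^{\alpha+o(1)}$ with $\alpha<1/2$, we also find the exact constant for detecting a change in a window. It is the Ingster–Donoho–Jin constant for sparse normal means, although no basis is given and the noise is unknown and need not commute. A polynomial-time test attains it by learning test directions from a vanishing fraction of the data.

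## 1 Introduction

The dependence among many coordinates can change while their means stay fixed. Zhang and Chen (2026) detect such changes through a feature matrix $H_2(X)$ whose mean encodes the degree-two projection of the density. They truncate its CUSUM to rank $r$ and compare the result with a threshold supplied by the matrix Bernstein inequality. Their signal condition contains the product $rd\log(nd)$. Their lower bound concerns localization and involves neither $r$ nor $d$.

There are reasons to suspect slack in this product. In Gaussian models, the Frobenius separation needed for testing at a fixed error level does not grow with the rank. The logarithm in matrix Bernstein is also often an artifact of the inequality. On the other hand, the analysis is much more general than a Gaussian one. Its only distributional input, beyond independence and bounded support, is
$$\mathbb E_f[H_2(X)^2]\preceq\sigma^2I,\qquad \sigma^2=L(1+d/2).\tag{1}$$
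This follows from $f\le L$. It also allows clustered and nearly singular distributions, since each entry of $H_2(X)^2$ is a sum of terms involving at most three coordinates.

We show that under (1), a rank-$r$ change is exactly as hard to detect as an $r$-sparse change in a Gaussian vector of dimension $d/L$. Hardness comes from a submodel in which all jumps commute. Most of the work goes into showing that no other model is harder, even by a constant factor.

**Contributions.** We establish three results.

1. We find the minimax signal condition for multiple-change recovery, jointly in dimension, rank, variance, spacing and confidence (Theorem 5.1). It is attained by a cross-fitted scan that retains about $r+r^2/t$ eigenvalues.
2. We find the exact detection boundary on a one-change window (Theorem 5.2). The leading constant in the threshold of Zhang and Chen is optimal when $r=d^{o(1)}$. For $r=d^{\alpha+o(1)}$, the squared signal can be reduced by exactly a factor $\rho^*(\alpha)$, which decreases from $1$ to $0$ as $\alpha$ increases to $1/2$.
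3. We construct a higher-criticism-type test that needs no basis. It rests on a dichotomy: either the jump survives removal of the noisiest matrix directions, or individual observations point toward its eigenspace.

**Related work.** Minimax results for covariance and moment changes use operator-norm separation and sub-Gaussian observations (Wang et al., 2021a; Moen, 2024; Luo et al., 2026). Condition (1) permits a sub-Gaussian norm that grows polynomially with $d$. Rank-free Frobenius testing rates in Gaussian models are due to Cai and Ma (2013) and Carpentier and Nickl (2015).

The formulas we obtain are known for sparse vectors. The rate appears in Collier et al. (2017), Liu et al. (2021) and, for multiple changes, Pilliat et al. (2023). The constant is that of Ingster (1997) and Donoho and Jin (2004), with count versions in Arias-Castro and Wang (2015) and Donoho and Kipnis (2022). Our lower bounds apply these authors' methods to a distribution supported near an orthogonal system, the familiar example for the logarithm in Rudelson (1999). What is new is that the same formulas hold from above for matrices with unknown eigenvectors and unknown noise.

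Pairing a spectrally truncated CUSUM with an independent copy follows Wang et al. (2021b) and the refinement step of Zhang and Chen. We also use the intrinsic-dimension device of Minsker (2017) and the noncommutative inequalities of Tropp (2018) and Bandeira et al. (2023).

## 2 Degree-two features under a variance bound

### 2.1 A rank-one decomposition

Densities are taken relative to the uniform law on $[-1,1]^d$. Write $H=H_2$. This symmetric matrix, indexed by $0,\dots,d$, has entries
$$H_{00}=1,\qquad H_{0j}=\frac{3x_j}{\sqrt6},\qquad H_{jj}=\frac{\sqrt5}2(3x_j^2-1),\qquad H_{ij}=\frac{3x_ix_j}{\sqrt2}\quad(1\le i<j).$$
Summing squares gives $\|H\|_F\le3d$. For $L\ge1$, let $\mathcal F_L$ be the set of densities satisfying (1), and put $k=d/L$. Theorems 5.1 and 5.2 of Zhang and Chen hold on $\mathcal F_L$ with unchanged proofs.

**Proposition 2.1 (Rank one plus diagonal).** *Let $y=2^{-1/4}(1,\sqrt3x)$. Then $\|y\|^2\le3d$ and $H=yy^\top+\Lambda$, where $\Lambda$ is diagonal and $\|\Lambda\|_{\rm op}\le\sqrt5/2$. For $f\in\mathcal F_L$ and symmetric $V$,*
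$$\mathbb E\|y\|^2yy^\top\preceq4\sigma^2I,\qquad \mathbb E(y^\top Vy)^2\le4\sigma^2\|V\|_F^2,\qquad \mathbb E\langle H,V\rangle^2\le13\sigma^2\|V\|_F^2.$$

### 2.2 Piecewise distributions

Let $X_1,\dots,X_n$ be independent, with change points $0=\eta_0<\dots<\eta_{K+1}=n$ and segment densities $f_0,\dots,f_K\in\mathcal F_L$. Put $M(f)=\mathbb E_fH(X)$. The jumps are $D_j=M(f_j)-M(f_{j-1})$. The class $\mathcal P(\Delta,\kappa,r)$ consists of all such laws, including those with $K=0$, whose segments have length at least $\Delta$ and whose jumps satisfy $\operatorname{rank}D_j\le r$ and $\|D_j\|_F\ge\kappa$.

We write $A_{(q)}$ for a best rank-$q$ approximation of a symmetric matrix $A$, with $A_{(q)}=A$ when $q>d$.

## 3 Block contrasts

Take $J$ consecutive blocks of $N$ observations, and let $X_{l,i}$ be observation $i$ of block $l$. To look for a change in block $j$, where $1<j<J$, discard that block and set
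$$w_l=-\sqrt{\frac{J-j}{(j-1)(J-1)}}\quad(l<j),\qquad w_l=\sqrt{\frac{j-1}{(J-j)(J-1)}}\quad(l>j).$$
These weights have sum zero and squared sum one. Define
$$Z_i=\frac1\sigma\sum_{l\ne j}w_lH(X_{l,i}),\qquad S_F=\frac1{\sqrt{|F|}}\sum_{i\in F}Z_i\quad(F\subseteq\{1,\dots,N\}).$$
Thus $\sigma S_{\{1,\dots,N\}}$ is the matrix CUSUM with one block removed.

Suppose the blocks contain no change, or a single change with jump $D$ in block $j$. Then the $Z_i$ are i.i.d., and their mean is zero or $\sqrt{(j-1)(J-j)/(J-1)}\,D/\sigma$, respectively. Independence, (1), Proposition 2.1 and Cauchy–Schwarz give
$$\mathbb E(Z-\mathbb EZ)^2\preceq I,\qquad \mathbb E\langle Z,V\rangle^2\le13J\|V\|_F^2,\qquad \|Z\|_F^2\le18Jk.\tag{2}$$
Let $\Gamma$ be the covariance operator of $Z$ on the space of symmetric matrices, and write $\Gamma[V]=\langle V,\Gamma V\rangle$. The first bound in (2) implies $\Gamma[vv^\top]\le1$ for unit vectors $v$.

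We also use control contrasts $Z_i^*$, obtained by permuting the weights $(w_l)_{l\ne j}$ uniformly at random, independently for each $i$. They have mean zero and satisfy the last two bounds in (2). When there is no change, $Z^*$ has the law of $Z$. Stars mark quantities computed from the $Z_i^*$.

## 4 Cross-fitted detection

### 4.1 Multiple changes

Let $t=\log(n/(\Delta\delta))$. Set $q=2r+\lceil r^2/t\rceil$ if $r\le\sqrt{kt}$, and $q=d+1$ otherwise. The constant $C_1$ below is universal.

> **Algorithm 1: scan with enlarged rank**
>
> 1. Cut the sequence into blocks of length $N=2\lfloor\Delta/16\rfloor$, ignoring any remainder.
> 2. For each interior block, form the contrasts of its two neighbours ($J=3$). Let $S$ and $S'$ be the sums $S_F$ over the two halves of $\{1,\dots,N\}$.
> 3. Flag the block if $\langle S_{(q)},S'\rangle>C_1\sqrt t\,\|S_{(q)}\|_F$.
> 4. Return the midpoint of each maximal run of flagged blocks.

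The matrix $S_{(q)}$ may consist mostly of noise. It only needs enough correlation with the jump for the second half to confirm it.

### 4.2 Higher criticism with learned directions

Define
$$\rho^*(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0\le\alpha\le1/4,\\ 1/2-\alpha,&1/4<\alpha<1/2.\end{cases}$$
Fix $\alpha\in(0,1/2)$ and $\rho>\rho^*=\rho^*(\alpha)$. Put $\beta=\min(1,4\rho^*)$. In both cases, $\alpha-(\sqrt\beta-\sqrt{\rho^*})^2=(1-\beta)/2$. We can therefore choose constants with
$$\rho^*<\rho_1<\rho_2<\rho_3<\min(\rho,\beta),\qquad \frac{1-\beta}2<\gamma<\gamma_1:=\alpha-(\sqrt\beta-\sqrt{\rho_1})^2.\tag{3}$$
Let $J$ be a large constant and $N=\lfloor n/J\rfloor$. Set
$$\varepsilon=\max\Big\{\frac1{\log d},\frac{d\log d}N\Big\}^{1/20},\qquad \tau=\sqrt{\beta\log d},\qquad \chi(x)=\min\{1,e^{\tau(x-\tau)}\}.$$
Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported on $[\sqrt{\rho_1},4]$ and equals one on $[\sqrt{\rho_2},3]$. Choose disjoint subsets of $\{1,\dots,N\}$: pilot folds $F_1,F_2,F_3$ of size $n_0=2\lceil\varepsilon N\rceil$, and main folds $F,F'$ of size $n_1=\lfloor(N-3n_0)/2\rfloor$.

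> **Algorithm 2: basis-free higher criticism**
>
> Run the following for each $1<j<J$ and for both weight vectors $w$ and $-w$. Declare a change if any run rejects.
>
> 1. Pair up $F_1$ and form $Y=(Z_i-Z_{i'})/\sqrt2$ for each pair. Let $\widehat\Gamma$ be the average of $Y\otimes Y$. Reject if $\|\widehat\Gamma-\widehat\Gamma^*\|_{\rm op}>2\varepsilon^2$.
> 2. Let $\Pi$ be the spectral projection of $\widehat\Gamma$ on $[\varepsilon,\infty)$. Reject if $\|S_F\|_{\rm op}>2\sqrt{\log d}$ or $\|S_F-\Pi S_F\|_{\rm op}>\frac12\sqrt{\rho_2\log d}$.
> 3. For each of $\lceil d\log d\rceil$ indices $i\in F_3$, draw a block $l$ with probability $w_l^2$ and take $y=y(X_{l,i})$. Define a seed $u=y/\|y\|$ with probability $\|y\|^4/(9d^2)$, and $u=0$ otherwise.
> 4. Put $\widehat B=\sqrt{N/(2n_0\log d)}\,S_{F_2}$. For each seed with $\|\phi(\widehat B)u\|\ge\varepsilon^2$, append $v=\phi(\widehat B)u/\|\phi(\widehat B)u\|$ to a list $\mathcal V$.
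> 5. For $v\in\mathcal V$, put $\widehat s_v^{\,2}=\widehat\Gamma[vv^\top]+\varepsilon$ and
> $$T_v=\frac{v^\top S_Fv}{\widehat s_v},\qquad T_v^*=\frac{v^\top S_F^*v}{\widehat s_v},\qquad \psi_v=\chi(T_v)-\chi(T_v^*).$$
> Compute $\psi_v'$ in the same way from $F'$. Reject if $U=\sum_{v\in\mathcal V}\psi_v\psi'_v>d^\gamma$.

The controls center each count exactly under the null. The product over two folds gives every term of $U$ a nonnegative mean, so changes in higher moments cannot cancel the signal.

## 5 Theory

Put
$$\Psi=r\log\Big(1+\frac{\sqrt{kt}}r\Big)+t.$$

**Theorem 5.1 (Minimax condition for multiple-change recovery).** *There are universal constants $c_0,C_0>0$ with the following property. Let $d\ge4$, $2\le L\le d$, $r\ge2$, $n\ge3\Delta$, $0<\delta\le1/4$ and $0<\kappa\le L/12$.*

*(a) If $\Delta\kappa^2\ge C_0\sigma^2\Psi$, then under every law in $\mathcal P(\Delta,\kappa,r)$, with probability at least $1-\delta$, Algorithm 1 returns exactly $K$ points and $|\widehat\eta_j-\eta_j|\le\Delta/4$ for all $j$.*

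*(b) If $\Delta\kappa^2\le c_0\sigma^2\Psi$, then for every estimator $\widehat K$, some law in $\mathcal P(\Delta,\kappa,r)$ has $\mathbb P(\widehat K\ne K)>\delta$.*

Suppose $L$ is fixed and $n/\delta$ is polynomial in $d$. For $r\le d^{1/2-\epsilon}$, the critical order is $rd\log d$, which is the condition of Zhang and Chen. For $r\ge\sqrt{dt}$, it is $d^{3/2}\sqrt t$ whatever the rank. Part (a) is proved in Appendix B and part (b) in Appendix D.

For the exact constant we consider a single window. Under the null, the observations are i.i.d. from an unknown $f\in\mathcal F_L$. Under the alternative, there is one change at an unknown $\eta\in[n/4,3n/4]$, both densities belong to $\mathcal F_L$, and
$$\operatorname{rank}D\le r,\qquad \frac{\eta(n-\eta)}n\|D\|_F^2\ge2\rho\,\sigma^2r\log d.\tag{4}$$
Let $\mathcal R(\rho)$ be the infimum, over possibly randomized tests, of the sum of the worst-case type I and type II errors.

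**Theorem 5.2 (Exact detection boundary).** *Fix $L\ge1$, $\alpha\in[0,1/2)$ and $\rho>0$. Let $d\to\infty$, with $r=d^{\alpha+o(1)}$ even and $n/(d\log d)\to\infty$. Then*
$$\mathcal R(\rho)\to1\quad\text{if }\rho<\rho^*(\alpha),\qquad \mathcal R(\rho)\to0\quad\text{if }\rho>\rho^*(\alpha).$$
*For $\alpha>0$, the second limit is attained by Algorithm 2. For $\rho>1$, it is attained by the rank-$r$ CUSUM score on a fixed grid of splits.*

On a fixed grid and at a fixed level, the null threshold of Zhang and Chen is $(1+o(1))\sqrt{2\sigma^2r\log d}$. This corresponds to $\rho=1=\rho^*(0)$. For $r=d^{o(1)}$, even the constant $2$ from matrix Bernstein is thus information-theoretically necessary.

The upper bound, proved in Appendix C, considers the projection $P$ onto the large eigenvalues of the jump. If $\Gamma[P]$ is small, removing the range of $\Pi$ keeps the signal and lowers the noise to $o(\sqrt{\log d})$, so Step 2 rejects. If $\Gamma[P]$ is large, Proposition 2.1 forces many observations to correlate with the range of $P$. The pilot $\widehat B$ need not be accurate in operator norm, but it is accurate on each fixed vector. It therefore converts those observations into approximate signal directions, and Step 5 rejects.

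## 6 Discussion and limitations

Under (1), the low-rank problem has the rate and the constant of its diagonal special case.

The upper bounds apply in particular to densities bounded by $L$. The lower bounds do not, since our hard densities satisfy (1) but have large supremum. For the smaller class, they show that any further improvement must use a property of bounded densities other than (1).

Theorem 5.1 covers jump thresholds $\kappa\le L/12$, although the actual jumps may be larger. Theorem 5.2 concerns detection on one window and gives no constant for multiple-change recovery. Both procedures use the class parameters, and Algorithm 2 is an asymptotic construction that we have not evaluated numerically. Adaptation and temporal dependence are not treated.

## A Feature calculations and cited inequalities

*Proof of Proposition 2.1.* The off-diagonal entries of $H$ and $yy^\top$ agree. On the diagonal, $\Lambda_{00}=1-1/\sqrt2$ and $\Lambda_{jj}=(3\sqrt5/2-3/\sqrt2)x_j^2-\sqrt5/2$. Also $\|y\|^2\le(1+3d)/\sqrt2\le3d$.

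The first moment bound follows from $\|y\|^2yy^\top=(H-\Lambda)^2\preceq2H^2+\frac52I$ and $\sigma^2\ge3/2$. The second follows from $(y^\top Vy)^2\le\|y\|^2\|Vy\|^2$. For the third, use $\langle H,V\rangle^2\le2(y^\top Vy)^2+\frac52(d+1)\|V\|_F^2$ and $d+1\le2\sigma^2$. ∎

We use the following published results. In (T1) and (T2), the $Y_i$ are independent symmetric $p\times p$ matrices.

**(T1)** (Tropp, 2015, Lemma 3.5.1 and Theorems 5.1.1 and 6.1.1.) One has $\mathbb E\operatorname{tr}e^{\sum Y_i}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{Y_i})$. Suppose $\|Y_i\|_{\rm op}\le b$. If the $Y_i$ are positive semidefinite, then $\mathbb E\|\sum Y_i\|_{\rm op}\le2\|\sum\mathbb EY_i\|_{\rm op}+b\log p$. If they are centered and $\sum\mathbb EY_i^2\preceq vI$, then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|_{\rm op}\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**(T2)** (Talagrand–Bousquet; Boucheron et al., 2013, Theorem 12.5.) Let the $Y_i$ be i.i.d. and centered, with $\|Y_i\|_F\le b$ and $\sum\mathbb E\langle Y_i,V\rangle^2\le v\|V\|_F^2$ for all $V$. Let $W$ be the supremum of $|\sum\langle Y_i,V\rangle|$ over a subset of the Frobenius unit ball. Then $W\le2\mathbb EW+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

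**(T3)** (Tropp, 2018, Corollary 3.6, combined with Bandeira et al., 2023, (1.12).) Let $A_i$ be fixed symmetric matrices of dimension $p\ge8$. Put $\sigma_0^2=\|\sum A_i^2\|_{\rm op}$ and $v_0^2=\sup_{\|V\|_F\le1}\sum\langle A_i,V\rangle^2$. For independent standard normal $g_i$,
$$\mathbb E\Big\|\sum g_iA_i\Big\|_{\rm op}\le C\big\{\sigma_0(\log p)^{1/4}+\sqrt{\sigma_0v_0\log p}\big\}.$$

**(T4)** (Kolmogorov; Ledoux and Talagrand, 1991, Lemma 8.1.) Let $T$ be a sum of independent centered variables bounded by $b$. If $\operatorname{Var}T\to1$, $x\to\infty$ and $bx\to0$, then $\mathbb P(T\ge x)\ge e^{-(1+o(1))x^2/2}$.

**(T5)** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1.) If $U$ is a function of independent variables and $U_{-i}$ does not depend on the $i$th, then $\operatorname{Var}U\le\sum_i\mathbb E(U-U_{-i})^2$.

**(T6)** (Hoeffding, 1963, Theorem 4.) For independent uniform $s$-subsets $\mathcal T,\mathcal T'$ of an $m$-set and $z>0$, one has $\mathbb Ez^{|\mathcal T\cap\mathcal T'|}\le\{1+(z-1)s/m\}^s$.

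## B Multiple-change recovery

Constants in this appendix are universal. Note that $t\ge\log12$.

Fix a block for which the contrasts are i.i.d. Write $S=A+G$, where $A=\mathbb ES$ and $G=\sum Y_i$ is a sum of centered terms. Since $\kappa\le L$ and $\sigma^2\ge dL/2$, the signal condition gives $\Delta\ge C_0k\Psi/2$. By (2), $\|Y_i\|_F\le b$ with
$$b^2=\frac{C}{C_0\Psi}.\tag{5}$$
We take $C_0$ large enough that $b\sqrt t\le1$.

**Lemma B.1 (Truncated noise).** *Let $\lambda^2=\log(e+k/q)$ and suppose $b\lambda\le1$. With probability at least $1-e^{-4t}$,*
$$\|G_{(q)}\|_F\le C(\lambda\sqrt q+\sqrt t).$$

*Proof.* By (2), $\Sigma=\sum\mathbb EY_i^2$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le Ck$. Since $e^x\le1+x+x^2$ on $[-1,1]$, (T1) gives
$$\mathbb E\operatorname{tr}(\cosh\lambda G-I)\le\operatorname{tr}(e^{\lambda^2\Sigma}-I)\le Cke^{\lambda^2}.$$
For $\lambda\ge1$ and real $x$, one has $(|x|-2\lambda)_+^2\le4e^{-2\lambda^2}(\cosh\lambda x-1)$. Hence the eigenvalues $x_i$ of $G$ satisfy
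$$\mathbb E\sum_i(|x_i|-2\lambda)_+^2\le Cke^{-\lambda^2}\le Cq.$$
It follows that $\mathbb E\|G_{(q)}\|_F\le2\lambda\sqrt q+C\sqrt q$. Finally, $\|G_{(q)}\|_F$ is the supremum of $\langle G,V\rangle$ over $V$ of unit Frobenius norm and rank at most $q$, so (T2) applies. ∎

*Proof of Theorem 5.1(a).* Conditionally on $S$, the scalar Bernstein inequality and (2) give a universal $C_1$ such that
$$|\langle S_{(q)},S'-A\rangle|\le C_1\sqrt t\,\|S_{(q)}\|_F\tag{6}$$
with probability at least $1-e^{-4t}$. On this event, a block with $A=0$ is not flagged.

Now let the block contain a change. Then $A=\sqrt ND/(2\sigma)$, so $R=\|A\|_F$ satisfies $R^2\ge C_0\Psi/64$. We claim that, with probability at least $1-e^{-4t}$,
$$\sqrt r\,\|S-S_{(q)}\|_{\rm op}\le C\sqrt\Psi,\qquad \sqrt t\,\|G_{(q)}\|_F\le C\Psi.\tag{7}$$

If $r>\sqrt{kt}$, then $S_{(q)}=S$ and $\Psi\ge\sqrt{kt}\log2+t$. By (T2), $\|G\|_F\le C(\sqrt k+\sqrt t)$, which proves (7).

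If $r\le\sqrt{kt}$, then $r\lambda^2\le r\log(e+kt/r^2)\le C\Psi$, so (5) allows us to apply Lemma B.1. Weyl's inequality for singular values and $q\ge2r$ give
$$\|S-S_{(q)}\|_{\rm op}\le s_{q+1-r}(G)\le\sqrt{2/q}\,\|G_{(q)}\|_F\le C(\lambda+\sqrt{t/r}).$$
Since $qt\le3rt+r^2$, we also have $\sqrt t\|G_{(q)}\|_F\le C(\lambda\sqrt{rt}+\lambda r+t)\le C\Psi$. This proves (7).

With probability at least $1-e^{-4t}$, Bernstein's inequality gives $|\langle G,A\rangle|\le C\sqrt tR$. The nuclear norm of $A$ is at most $\sqrt rR$. Thus (7) yields
$$\langle S_{(q)},A\rangle\ge R^2-CR\sqrt\Psi,\qquad \sqrt t\,\|S_{(q)}\|_F\le\sqrt tR+C\Psi.$$
For large $C_0$, these bounds and (6) show that the block is flagged.

There are at most $16n/\Delta$ blocks, so the total failure probability is at most $48(n/\Delta)e^{-4t}\le\delta$. Outside the failure event, every block containing a change is flagged, and every flagged block is such a block or a neighbour of one. Blocks containing changes are at least seven apart. Each run therefore contains exactly one change and has at most three blocks. Its midpoint is within $3N/2\le\Delta/4$ of that change. ∎

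## C Attaining the exact boundary

Constants here may depend on $L$, $J$, $\phi$ and the numbers in (3). All estimates are uniform over the densities. "With high probability" means with probability $1-o(1)$.

The number of runs is bounded. It therefore suffices to show that each run accepts with high probability under the null, and that some run rejects with high probability under the alternative.

Under the alternative, take $j$ to be the block containing $\eta$. Since $\eta\in[n/4,3n/4]$,
$$\frac{N(j-1)(J-j)}{J-1}\ge\{1-O(1/J)-o(1)\}\frac{\eta(n-\eta)}n.$$
Thus, for any $\rho_3<\rho$ and $J$ large enough, the matrix $B=\sqrt{N/(2\log d)}\,\mathbb EZ$ satisfies
$$\operatorname{rank}B\le r,\qquad\|B\|_F^2\ge\rho_3r.\tag{8}$$

### C.1 The rank-truncated score

Suppose $\rho>1$. In this subsection only, take $1<\rho_1<\rho_3<\rho$. Let $S=S_{\{1,\dots,N\}}$ and reject if $\|S_{(r)}\|_F^2>2\rho_1r\log d$.

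Under the null, (T1), (2) and $d\log d=o(N)$ give $\|S\|_{\rm op}^2\le2\rho_1\log d$ with high probability, so the test accepts. Under the alternative,
$$\|S_{(r)}\|_F\ge\frac{\langle S,B\rangle}{\|B\|_F}\ge\sqrt{2\rho_3r\log d}-O_{\mathbb P}(1),$$
so it rejects. This proves the last assertion of Theorem 5.2 and the upper bound for $\alpha=0$.

### C.2 Pilot estimates and residual noise

From now on $\alpha>0$. We have $\varepsilon\to0$, $n_1\sim N/2$ and $\mathbb ES_F=(1+o(1))\sqrt{\log d}\,B$.

Let $\widehat\Sigma$ be the average of $Y^2$ over the pairs in Step 1. The positive operators $Y\otimes Y$, $Y^*\otimes Y^*$ and $Y^2$ have norm at most $Cd$, and their means have norm at most $C$. By (T1), their averages are within $C\sqrt{d\log d/n_0}=o(\varepsilon^2)$ of their means with high probability. By Proposition 2.1, each seed satisfies $\mathbb Euu^\top\preceq(C/d)I$. Applying (T1) to the seeds as well, we obtain with high probability
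$$\|\widehat\Gamma-\Gamma\|_{\rm op}\le\varepsilon^2,\quad\|\widehat\Gamma^*-\Gamma^*\|_{\rm op}\le\varepsilon^2,\quad\widehat\Sigma\preceq2I,\quad\sum_uuu^\top\preceq C(\log d)I.\tag{9}$$

On this event, $\sum_{v\in\mathcal V}vv^\top\preceq C\varepsilon^{-4}(\log d)I\preceq(\log d)^2I$. Hence, for all real coefficients $c_v$,
$$\Big\|\sum_vc_vvv^\top\Big\|_F^2\le\sum_vc_v^2\sum_{v'}\langle v,v'\rangle^2\le(\log d)^2\sum_vc_v^2.\tag{10}$$

**Lemma C.1 (Residual noise).** $\|(\mathrm{Id}-\Pi)(S_F-\mathbb ES_F)\|_{\rm op}=o_{\mathbb P}(\sqrt{\log d})$.

*Proof.* Condition on pilot folds satisfying (9), and put $W_i=(\mathrm{Id}-\Pi)(Z_i-\mathbb EZ)$ for $i\in F$. Then $\|W_i\|_F^2\le Cd$ and
$$\mathbb E\langle W_i,V\rangle^2=\Gamma[V-\Pi V]\le2\varepsilon\|V\|_F^2.$$
Moreover, $\Gamma[\Pi V]\le\widehat\Gamma[\Pi V]+\varepsilon^2\|\Pi V\|_F^2\le2\widehat\Gamma[V]$. It follows that
$$\mathbb E\langle W_i,V\rangle^2\le2\Gamma[V]+4\widehat\Gamma[V].$$
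Sum this over $V=(e_ax^\top+xe_a^\top)/2$, $0\le a\le d$, for a fixed vector $x$. The result is $\mathbb EW_i^2\preceq2I+4\widehat\Sigma\preceq10I$.

Define $\sigma_0$ and $v_0$ as in (T3), with $A_i=W_i/\sqrt{n_1}$. The expectation bound in (T1) gives $\mathbb E\sigma_0^2\le C$ and $\mathbb Ev_0^2\le C\varepsilon$. Gaussian symmetrization, (T3) and Hölder's inequality now give
$$\mathbb E\Big\|\sum A_i\Big\|_{\rm op}\le\sqrt{2\pi}\,\mathbb E\Big\|\sum g_iA_i\Big\|_{\rm op}\le C\big\{(\log d)^{1/4}+\varepsilon^{1/4}\sqrt{\log d}\big\}.\qquad∎$$

### C.3 The dichotomy

**Lemma C.2.** *Under (8), for one of the two signs of $w$, one of the following holds with high probability:*

*(i) Step 2 rejects;*

*(ii) at least $r$ entries of $\mathcal V$ satisfy $v^\top Bv\ge\sqrt{\rho_1}-6\varepsilon$.*

*Proof.* Suppose first that $\|B\|_{\rm op}>3$. A leading unit eigenvector $x$ has $|x^\top S_Fx|\ge(3-o(1))\sqrt{\log d}-O_{\mathbb P}(1)$, so (i) holds.

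Now assume $\|B\|_{\rm op}\le3$. By (8), at least $(\rho_3-\rho_2)r/9$ eigenvalues of $B$ have absolute value at least $\sqrt{\rho_2}$. Choose the sign of $w$ so that at least half of them are positive. The spectral projection $P$ of $B$ on $[\sqrt{\rho_2},3]$ then has rank $r'\in[cr,r]$.

*Case 1: $\Gamma[P]\le\varepsilon^2r'$.* On (9), $\varepsilon\|\Pi P\|_F^2\le\widehat\Gamma[P]\le2\varepsilon^2r'$. Therefore
$$r'\|B-\Pi B\|_{\rm op}\ge\langle B,P\rangle-\langle B,\Pi P\rangle\ge\sqrt{\rho_2}\,r'-3\sqrt{2\varepsilon rr'}=(\sqrt{\rho_2}-o(1))r'.$$
Together with Lemma C.1, this gives (i).

*Case 2: $\Gamma[P]>\varepsilon^2r'$.* Let $y$ be drawn as in Step 3. Independence of the blocks and $|\langle\Lambda,P\rangle|\le\sqrt5r'/2$ give
$$\sigma^2\Gamma[P]\le2\,\mathbb E(y^\top Py)^2+\tfrac52r'^2.$$
Since $r'/\sigma^2=o(\varepsilon^2)$, a seed satisfies
$$\mathbb E\|Pu\|^4=\frac{\mathbb E(y^\top Py)^2}{9d^2}\ge\frac{c\varepsilon^2r'}d,\qquad \mathbb E\|Pu\|^2\le\frac{Cr'}d.$$
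Also $\mathbb E\|Pu\|^4\le\mathbb P(\|Pu\|\ge2\varepsilon^2)+4\varepsilon^4\mathbb E\|Pu\|^2$. Call a seed *aligned* if $\|Pu\|\ge2\varepsilon^2$. The number of aligned seeds is thus binomial with mean at least $c\varepsilon^2r\log d$. Because $\varepsilon^2\log d\to\infty$, there are at least $2r$ of them with high probability.

Condition on the seeds, which are independent of $\widehat B$. By (2),
$$\mathbb E(\widehat B-B)^2\preceq\frac N{2n_0\log d}I\preceq\varepsilon^{19}I.$$
Duhamel's formula reads
$$(e^{\mathrm is\widehat B}-e^{\mathrm isB})u=\mathrm i\int_0^se^{\mathrm i(s-s')\widehat B}(\widehat B-B)e^{\mathrm is'B}u\,ds'.$$
The first factor in the integrand is unitary and the vector $e^{\mathrm is'B}u$ is deterministic. The expected norm of the left side is therefore at most $|s|\varepsilon^9$. Fourier inversion for $\phi$ gives
$$\mathbb E\|\phi(\widehat B)u-\phi(B)u\|\le C\varepsilon^9.$$
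By Markov's inequality, this error exceeds $\varepsilon^3$ with probability at most $C\varepsilon^6$. A second application shows that, with high probability, it is at most $\varepsilon^3$ for at least half of the aligned seeds.

For each such seed, $\|\phi(B)u\|\ge\|Pu\|\ge2\varepsilon^2$. It therefore contributes an entry $v\in\mathcal V$ within distance $\varepsilon$ of $x=\phi(B)u/\|\phi(B)u\|$. The support of $\phi$ ensures $x^\top Bx\ge\sqrt{\rho_1}$, and (ii) follows. ∎

### C.4 The count statistic

**Lemma C.3.** *Condition on pilot folds for which (9) holds and Step 1 does not reject. Put $\mu_v=\mathbb E\psi_v$ and $\mu=\mathbb EU=\sum_v\mu_v^2$. Then*
$$\operatorname{Var}U\le d^{o(1)}(\mu+d^{1-\beta}).$$
*If conclusion (ii) of Lemma C.2 holds, then $\mu\ge d^{\gamma_1-o(1)}$.*

*Proof.* Both $\Gamma$ and $\Gamma^*$ are within $3\varepsilon^2$ of $\widehat\Gamma$. Thus $T_v$ and $T_v^*$ have variance at most one. The $i$th summand of either is bounded in absolute value by
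$$e_{iv}=\frac1{\sigma\sqrt{\varepsilon n_1}}\sum_{l\ne j}|v^\top H(X_{l,i})v|\le C\sqrt{\frac d{\varepsilon N}}=o(1/\tau).$$
Since $T_v^*$ is centered,
$$\mathbb E\chi(T_v^*)\le e^{-\tau^2}\mathbb Ee^{\tau T_v^*}\le d^{-\beta/2+o(1)}=:\pi.$$
Put $\omega_v=\chi(T_v)+\chi(T_v^*)\le2$. Then $|\psi_v|\le\omega_v$ and $\mathbb E\omega_v^2\le2|\mu_v|+4\pi$.

For $i\in F$, let the subscript $-i$ indicate that $Z_i$ and $Z_i^*$ are replaced by zero. The function $\log\chi$ is $\tau$-Lipschitz, so
$$|\psi_v-\psi_{v,-i}|\le2\tau e_{iv}\,\omega_{v,-i},\qquad\omega_{v,-i}\le3\omega_v.$$
Hence $|U-U_{-i}|\le2\tau\sum_vc_ve_{iv}$, where the coefficients $c_v=\omega_{v,-i}\,\omega'_v$ are independent of the observations $X_{l,i}$. By Proposition 2.1,
$$\sum_vc_v|v^\top Hv|\le y^\top\Big(\sum_vc_vvv^\top\Big)y+\frac{\sqrt5}2\sum_vc_v.$$
Given the $c_v$, the right side has second moment at most $C\sigma^2(\log d)^2\sum_vc_v^2$. This uses Proposition 2.1, (10) and $|\mathcal V|\le\lceil d\log d\rceil$. The same argument applies to $i\in F'$. By (T5) and independence of the two folds,
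$$\operatorname{Var}U\le\frac{C\tau^2(\log d)^2}\varepsilon\sum_v(\mathbb E\omega_v^2)^2\le d^{o(1)}(\mu+|\mathcal V|\pi^2).$$
This proves the first claim.

Now suppose $v^\top Bv\ge\sqrt{\rho_1}-6\varepsilon$. Write $s_v^2=\Gamma[vv^\top]\le1$, so that $s_v^2\le\widehat s_v^{\,2}\le s_v^2+2\varepsilon$. If $s_v^2\le\sqrt\varepsilon$, then $\mathbb ET_v/\tau\to\infty$, and $\mathbb P(T_v\ge\tau)\to1$ by Chebyshev's inequality. Otherwise $\operatorname{Var}T_v\to1$ and $\mathbb ET_v\ge(\sqrt{\rho_1}-o(1))\sqrt{\log d}$, so (T4) applies. In both cases,
$$\mu_v\ge\mathbb P(T_v\ge\tau)-\pi\ge d^{-(\sqrt\beta-\sqrt{\rho_1})^2/2-o(1)}.$$
Summing $\mu_v^2$ over $r$ such entries gives the second claim. ∎

*Proof of the upper bound in Theorem 5.2.* Under the null, $\Gamma=\Gamma^*$, so Step 1 accepts on (9). Step 2 accepts with high probability by (T1) and Lemma C.1. Every $\mu_v$ is zero, so Lemma C.3 and (3) bound the conditional probability of $U>d^\gamma$ by $d^{1-\beta-2\gamma+o(1)}\to0$.

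Under the alternative, use the run given by Lemma C.2. In case (i), Step 2 rejects. In case (ii), either Step 1 rejects or Lemma C.3 applies. In the latter event, (3) gives $\mu/d^\gamma\to\infty$ and $\operatorname{Var}U=o(\mu^2)$, so Step 5 rejects with high probability. ∎

## D Minimax lower bounds

### D.1 A commuting submodel

Let $d'\in(d/2,d]$ be a power of two. Let $h_1,\dots,h_{d'}$ be the rows of a Hadamard matrix of order $d'$, padded with zeros to length $d$, and put $a^2=d/(12d')$. Given a probability vector $p$ on $m\le d'$ labels, let $f_p$ be the density of
$$X=\pm a\,h_Y+\epsilon_0X^0.$$
Here $Y\sim p$, the sign is uniform, $X^0$ is uniform on the cube, and the three are independent. The constant $\epsilon_0>0$ is small and depends only on $d$. The law of $X$ given $Y$ does not depend on $p$, so it suffices to prove lower bounds when the labels are observed.

The means $\mathbb EX_i$ vanish, and the $\mathbb EX_i^2$ do not depend on $p$. Hence $M(f_p)-M(f_{p'})$ equals $(3a^2/\sqrt2)\sum_j(p_j-p_j')h_jh_j^\top$, bordered by zeros. Its rank is the number of labels on which $p$ and $p'$ differ, and
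$$\|M(f_p)-M(f_{p'})\|_F^2=\frac{d^2}{32}\|p-p'\|_2^2.\tag{11}$$

When $\epsilon_0=0$, we have $\|y\|^2=(1+d/4)/\sqrt2$ and $\|\mathbb Eyy^\top\|_{\rm op}=\max(1,d\|p\|_\infty/4)/\sqrt2$. Since $H$ is uniformly continuous and $\sqrt5/2<6/5$, Minkowski's inequality gives, for small $\epsilon_0$ and all $p$,
$$\|\mathbb E_{f_p}H^2\|_{\rm op}^{1/2}\le\Big\{\frac12\Big(1+\frac d4\Big)\max\Big(1,\frac{d\|p\|_\infty}4\Big)\Big\}^{1/2}+\frac65.\tag{12}$$

### D.2 The rate

*Proof of Theorem 5.1(b).* Let $m$ be the least even integer with $m\ge k$. Then $m\le\min(3k,d')$. Group the labels into $m/2$ pairs, and put
$$s=\min(\lfloor r/2\rfloor,m/2),\qquad\theta=\frac{4m\kappa}{d\sqrt s}\le\frac{12\kappa}L\le1.$$
Under $P_0$, all labels are uniform.

To define the mixture $P_1$, choose $s$ pairs uniformly at random. In each, replace the two probabilities by $(1\pm\theta)/m$ in random order. Use the resulting $p$ on one uniformly chosen interval $(j\Delta,(j+1)\Delta]$, $1\le j\le\lfloor n/\Delta\rfloor-2$, and uniform labels elsewhere. There are at least $n/(4\Delta)$ such intervals.

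By (11), both jumps have norm $\kappa$ and rank $2s\le r$. Since $\|p\|_\infty\le2/k$, $L\ge2$ and $\sigma^2\ge6$, the right side of (12) is at most $\sigma/2+6/5\le\sigma$. All these laws therefore belong to $\mathcal P(\Delta,\kappa,r)$.

Put
$$x=\frac{2\Delta\theta^2}m\le\frac{96c_0\Psi}s,\qquad g(x)=\log\Big\{1+\frac{2s}m(\cosh x-1)\Big\}.$$
Consider two independent draws from the prior. If their intervals differ, their likelihood ratios have inner product one in $L^2(P_0)$. If the intervals agree, the inner product is $(1+2\theta^2W/m)^\Delta\le e^{xW}$, where $W$ is a sum of independent signs, one for each common pair. By (T6),
$$\chi^2(P_1,P_0)\le\frac{4\Delta}n\big(e^{sg(x)}-1\big).$$

Let $x_0>0$ solve $sg(x_0)=t$. We show that $sx_0\ge\Psi/6$. Since $g(x)\le x$, we have $sx_0\ge t$. Since $g(x)\le(s/m)(e^x-1)^2$, we have $x_0\ge\log(1+\sqrt{mt}/s)$. These two bounds suffice when $s=\lfloor r/2\rfloor\ge r/3$. When $s=m/2$, the bound $g(x)\le x^2/2$ gives $sx_0\ge\sqrt{kt}$, which suffices because $\Psi\le\sqrt{kt}+t$.

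For small $c_0$, it follows that $x\le x_0/5$. The function $g$ is a cumulant generating function, hence convex with $g(0)=0$, so $sg(x)\le t/5$. For $t\ge\log12$, one has $e^{t/5}-1<e^t/16$. Thus $\chi^2(P_1,P_0)<1/(4\delta)$.

If $\widehat K$ erred with probability at most $\delta$ throughout the class, Cauchy–Schwarz would give
$$\frac9{16}\le P_1(\widehat K\ne0)^2\le\delta\{1+\chi^2(P_1,P_0)\}<\frac12,$$
a contradiction. ∎

### D.3 The constant

*Proof of the lower bound in Theorem 5.2.* Choose $\zeta\in(0,1)$ with $\rho'=(1+\zeta)\rho<\rho^*(\alpha)$. Put $m=\lceil(1+\zeta)d/(16L)\rceil$ and $\eta=\lfloor n/2\rfloor$. Under the null, the labels are uniform.

Under the alternative, draw $\xi\in\{0,\pm1\}^m$ uniformly among vectors with $r/2$ entries of each sign. Use label probabilities $(1-\theta\xi)/m$ up to time $\eta$ and $(1+\theta\xi)/m$ afterward. Choose $\theta$ to give equality in (4). By (11),
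$$\frac{n\theta^2}m\sim2\rho'\log d.$$
In particular, $\theta\to0$. The square of the right side of (12) is then $(1+o(1))\sigma^2/(1+\zeta)$, so all densities lie in $\mathcal F_L$ for large $d$.

Replace the two sample sizes by independent Poisson variables with mean $n/2+n^{2/3}$. With high probability they exceed the original sizes, so it suffices to show that the total variation distance tends to zero in the Poisson experiment. There the label counts are sufficient. Given $\xi$, the two counts of label $j$ are independent Poisson variables with means $\nu(1\mp\theta\xi_j)$, where $\nu\theta^2\sim\rho'\log d$.

For $\xi_j\ne0$, let $\ell_j$ be the likelihood ratio of these two counts. For $s\in(0,1]$,
$$\mathbb E_0\ell_j^{1+s}=\exp\big[\nu\{(1+\theta)^{1+s}+(1-\theta)^{1+s}-2\}\big]=d^{s(1+s)\rho'+o(1)}.$$
Direct maximization shows that $\rho^*(\alpha)=\sup_{0<s\le1}\{1/(1+s)-\alpha/s\}$. We can therefore fix $s$ such that
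$$\omega:=r(r/m)^s\,\mathbb E_0\ell_j^{1+s}=d^{(1+s)\alpha-s+s(1+s)\rho'+o(1)}\to0.$$

The likelihood ratio $\mathcal L$ of the mixture dominates
$$\overline{\mathcal L}=\mathbb E_\xi\prod_{j:\xi_j\ne0}\ell_j\mathbf 1\{\ell_j\le m/r\}.$$
Its mean satisfies $0\le1-\mathbb E_0\overline{\mathcal L}\le r\,\mathbb E_0[\ell_j\mathbf 1\{\ell_j>m/r\}]\le\omega$.

In its second moment, a label in only one of the two supports contributes a factor at most one. By Cauchy–Schwarz, a label in both contributes at most
$$z=(m/r)^{1-s}\,\mathbb E_0\ell_j^{1+s}=m\omega/r^2.$$
By (T6), $\mathbb E_0\overline{\mathcal L}^2\le(1+zr/m)^r\le e^\omega$. Hence $\overline{\mathcal L}\to1$ in $L^2$ under the null. The total variation distance is $\mathbb E_0(1-\mathcal L)_+\le\mathbb E_0|1-\overline{\mathcal L}|\to0$, and so $\mathcal R(\rho)\to1$. ∎
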